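# Private Principal Components of Every Rank for the Price of One

Claude

*Autonomous unpublished manuscript*

## Abstract

The PPCA algorithm of Chaudhuri, Sarwate and Sinha releases a private $k$-dimensional principal subspace by sampling a matrix Bingham distribution. It needs $k$ in advance. We ask what it costs to run it independently for every $k=1,\dots,d-1$ and publish all the outputs. Composition gives a concentrated privacy parameter of $(d-1)\epsilon^2/8$. We prove that the parameter is at most $5\epsilon^2/16$, for all data in all dimensions, and that this is optimal within a factor of four as $d$ grows. Multiplying the released projections gives one orthonormal basis whose first $k$ vectors span an exact PPCA sample for every $k$. Adding them can recover the top eigenvector with a sample size of order $\sqrt d$ rather than $d$. The privacy bound comes from a new interlacing theorem: Bingham subspaces of consecutive ranks can be coupled so that one contains the other, even if their parameters differ by $1$ in operator norm.

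## 1 Introduction

Principal components analysis (PCA) returns an ordered basis. One computation gives the best subspace of every dimension, and the analyst can decide afterwards how many components to keep. This is convenient because the intrinsic dimension of a data set is rarely known beforehand.

Chaudhuri, Sarwate and Sinha (2012) introduced a private approximation to PCA, called PPCA, based on the exponential mechanism of McSherry and Talwar (2007). Given $n$ points in $\mathbb R^d$ and a rank $k$, it samples a $k$-dimensional subspace, favoring those that capture more variance. They point out that $k$ is often selected from the data, and that this selection must also be private. An analyst who does not know $k$ would like to try every value. How much privacy does this cost?

Composition suggests that it is expensive. The runs use independent randomness, and each sees all the data. To keep the overall guarantee fixed, one would divide the privacy parameter of each run by $\sqrt{d-1}$, and so multiply the sample size by the same factor.

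We show that a constant factor suffices. In concentrated differential privacy, all $d-1$ runs together cost at most $2.5$ times the standard bound for one run. The reason is that changing one individual moves the output by no more than raising the rank by one. We make this precise with a coupling in which one random subspace contains the other. The effects on the different ranks then telescope.

The same coupling lets an individual contribute many points. As long as the contribution is bounded in operator norm, the concentrated privacy parameter of a run is bounded independently of $k$ and $d$. The sensitivity argument would give a bound of order $k^2$.

Finally, we show how to combine the outputs. Independent samples are not nested, but multiplying their projections nests them without changing the distribution at any rank. This gives PPCA the ordered basis that ordinary PCA has. The outputs are also not redundant: their sum can locate the top eigenvector at sample sizes where the rank-one run is nearly orthogonal to it.

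### Related Work

To our knowledge, the joint privacy of PPCA across ranks has not been studied. The best available bound treats each run as a generic exponential mechanism. Such mechanisms have bounded range (Durfee and Rogers, 2019), and hence concentrated privacy parameter $\epsilon^2/8$ (Cesar and Rogers, 2021), which adds up over runs. Private selection (Liu and Talwar, 2019; Papernot and Steinke, 2022) avoids this growth but publishes only the selected run.

The closest work is that of Yun and Dudeja (2025), who also improve on the generic privacy analysis of PPCA. They find the exact limiting privacy loss of one run, for fixed $k$ and $d\to\infty$, on data with a convergent spectrum and an eigengap. Our bounds are not exact, but they cover all ranks jointly, in every dimension, with no spectral assumptions.

Other mechanisms can release a whole basis. One can perturb the second moment matrix (Dwork et al., 2014; d'Orsi and Novikov, 2025), divide the budget among successive eigenvectors (Kapralov and Talwar, 2013; Amin et al., 2019), or sample from a unitary orbit (Leake et al., 2021; Mangoubi et al., 2022). These have different output distributions, and their analyses do not bound the loss from several PPCA runs.

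Our proofs draw on some older ideas. For random subsets, monotonicity in the size of the subset goes back to Efron (1965); see also Borcea et al. (2009). Our interlacing theorem is a version for subspaces that also tolerates a change of parameter. Its proof uses mixed second derivatives at the extremum of a two-point function, in the manner of Ishii and Lions (1990). The nested construction is modeled on the multiline queues of Ferrari and Martin (2007), and its exchange step is related to the Yang–Baxter maps on projections of Goncharenko and Veselov (2004).

## 2 Preliminaries

Let $d\ge2$. We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms, and $\preceq$ for the positive semidefinite order. For symmetric $D$, let $\operatorname{osc}(D)=\lambda_{\max}(D)-\lambda_{\min}(D)$.

A data set consists of matrices $S_1,\dots,S_n$, one per individual, with $0\preceq S_i\preceq I$. It is *$r$-bounded* if $\operatorname{tr}S_i\le r$ for all $i$. The usual setting is *point data*, where $S_i=x_ix_i^T$ with $\|x_i\|\le1$, so that $r=1$. An individual with several points contributes the sum of their outer products. Two data sets are *neighbors* if they differ in one $S_i$. The second moment matrix $A=\frac1n\sum_iS_i$ has eigenvalues $\lambda_1\ge\dots\ge\lambda_d$, top eigenvector $v_1$, and eigengap $\Delta=\lambda_1-\lambda_2$.

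**Definition 1.** An algorithm is *$\epsilon$-differentially private* if the probability of any event changes by a factor of at most $e^\epsilon$ between neighbors. It is *$\rho$-zero-concentrated differentially private* ($\rho$-zCDP) if its output laws $\nu,\nu'$ on neighbors satisfy
$$\mathrm D_\alpha(\nu'\|\nu):=\frac1{\alpha-1}\log\mathbb E_\nu\Big[\Big(\frac{d\nu'}{d\nu}\Big)^{\alpha}\Big]\le\alpha\rho\qquad\text{for all }\alpha>1 .$$

Both notions are preserved by post-processing. The first implies $\epsilon^2/2$-zCDP. The second implies $(\rho+2\sqrt{\rho\log(1/\delta)},\delta)$-differential privacy for every $\delta\in(0,1)$ (Bun and Steinke, 2016).

We identify a subspace with its orthogonal projection, so $P\preceq Q$ means inclusion. Let $\mathcal G_k$ be the set of projections of rank $k$, and let $\mu_k$ be its rotation-invariant probability measure.

**Definition 2.** For symmetric $B$, the *Bingham distribution* on $\mathcal G_k$ is
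$$\pi_k^B(dP)=\exp\big(\operatorname{tr}(BP)-\Lambda_k(B)\big)\,\mu_k(dP),$$
where $\Lambda_k(B)$ is the logarithm of the normalizing constant. Its mean is denoted by $M_k(B)$.

We have $\operatorname{tr}M_k(B)=k$ and $M_d(B)=I$. Differentiating under the integral gives
$$\frac{d}{dt}\Lambda_k(B+tD)=\operatorname{tr}\big(DM_k(B+tD)\big),\qquad \frac{d^2}{dt^2}\Lambda_k(B+tD)=\operatorname{Var}_{\pi_k^{B+tD}}\big(\operatorname{tr}(DP)\big).\tag{1}$$

PPCA at rank $k$ samples $P\sim\pi_k^B$ with $B=\frac{n\epsilon}2A$. On point data it is $\epsilon$-differentially private. The original algorithm returns a uniformly random orthonormal basis of the sampled subspace, which is a post-processing of $P$. Like the original privacy analysis, ours concerns exact samples.

## 3 Algorithms and results

### 3.1 Running several ranks

The first algorithm runs PPCA at each requested rank, with the same $\epsilon$ every time.

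> **Algorithm SWEEP.** *Inputs:* a data set, a parameter $\epsilon$, and a set of ranks $K\subseteq\{1,\dots,d-1\}$, by default all of them.
> 1. Set $B=\frac{n\epsilon}{2}A$.
> 2. Sample $P_k\sim\pi_k^B$ independently for $k\in K$.
> 3. Output $(P_k)_{k\in K}$.

### 3.2 A nested version

The second algorithm turns this output into an ordered basis.

> **Algorithm NESTED.** *Inputs:* a data set and a parameter $\epsilon$.
> 1. Obtain $P_1,\dots,P_{d-1}$ from SWEEP.
> 2. Let $F_k$ be the range of $P_{d-1}P_{d-2}\cdots P_k$. Let $F_0=\{0\}$ and $F_d=\mathbb R^d$.
> 3. For $k=1,\dots,d$, output a uniformly random unit vector $\hat v_k\in F_k\cap F_{k-1}^\perp$.

### 3.3 Main results

Our first result answers the question of the introduction.

**Theorem 1 (Privacy of SWEEP).** *On point data, SWEEP is $\frac5{16}\epsilon^2$-zCDP for every $d$, $n$ and $\epsilon$.*

This improves on composition as soon as three ranks are released. It is also smaller than the $\epsilon^2/2$ guaranteed for a single general $\epsilon$-differentially private algorithm.

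For $r$-bounded data, the sensitivity argument charges $\min\{k,r\}^2\epsilon^2/8$ for the run at rank $k\le d/2$ alone. We obtain the following bound for all the runs together.

**Theorem 2 (Several points per individual).** *On $r$-bounded data, SWEEP with $|K|=m$ is $\frac12\min\{m,r\}\,\epsilon^2$-zCDP. In particular, one run of PPCA is $\epsilon^2/2$-zCDP whatever $k$ and $r$ are.*

Both bounds have the right order, and Theorem 1 has no analogue for pure privacy.

**Theorem 3 (Lower bounds).**

*(a) Let $r\le d/2$ be a positive integer. If SWEEP is $\rho(\epsilon)$-zCDP on $r$-bounded data, or on point data when $r=1$, then*
$$\liminf_{\epsilon\to0}\frac{\rho(\epsilon)}{\epsilon^2}\ge\frac r2\sum_{k\in K}\frac{k(d-k)}{d(d-1)(d+2)} .$$

*(b) For every $\epsilon'<(d-1)\epsilon$ there is an $n$ for which SWEEP over all ranks is not $\epsilon'$-differentially private on point data.*

For point data and all ranks, the bound in (a) is $\frac{d+1}{12(d+2)}$. For $d=2\max\{m,r\}$ and $m$ ranks in $[d/4,3d/4]$, it is at least $\min\{m,r\}/24$.

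The next two results concern the use of the outputs.

**Theorem 4 (One basis for all ranks).** *Almost surely, NESTED outputs an orthonormal basis. For every $k$, the span of $\hat v_1,\dots,\hat v_k$ has exactly the distribution $\pi_k^B$.*

On point data, the whole basis is therefore $\frac5{16}\epsilon^2$-zCDP. Each subspace $F_k$, taken alone, retains the pure privacy and every utility guarantee of PPCA.

**Theorem 5 (Utility of the sum).** *Suppose that $d\ge100$, $\Delta>0$ and $n\epsilon\lambda_1\le d/25$. Let $\hat v$ be a top eigenvector of $H=\sum_{k=1}^{d-1}P_k$. With probability at least $1-2e^{-d}$,*
$$\sin\angle(\hat v,v_1)\le\frac{96\sqrt d}{n\epsilon\Delta}.$$
*Under the same assumptions, the rank-one run has $\mathbb E[v_1^TP_1v_1]\le0.02$.*

In this range, the sum matches the order of accuracy of the Gaussian mechanism at the same concentrated privacy (Dwork et al., 2014). Purely private algorithms need order $d/(\epsilon\Delta)$ points in the worst case (Chaudhuri et al., 2012).

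Theorems 1, 2 and 5 rest on the following property of the Bingham family.

**Theorem 6 (Interlacing).** *Let $1\le k\le d-1$, and let $B,B'$ be symmetric with $\operatorname{osc}(B-B')\le2$. There is a coupling of $P\sim\pi_k^B$ and $Q\sim\pi_{k+1}^{B'}$ with $P\preceq Q$ almost surely. In particular,*
$$M_k(B)\preceq M_{k+1}(B').\tag{2}$$
*No larger absolute constant can replace $2$.*

Ordinary PCA has no such property. An arbitrarily small perturbation can move the top $k$ eigenvectors out of the span of the original top $k+1$.

## 4 Analysis of SWEEP

We first prove the interlacing theorem. We then turn it into a bound on the total variance of the privacy loss. This bound holds for every $B$, so it controls Rényi divergences of all orders.

### 4.1 Interlacing

Let $U\in O(d)$ have columns $u_1,\dots,u_d$. We regard a function on $\mathcal G_k$ as a function of $U$ through $P=\sum_{a\le k}u_au_a^T$. For $a<b$, define
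$$R_{ab}\varphi(U)=\frac d{dt}\varphi\big(U\exp(t(e_be_a^T-e_ae_b^T))\big)\Big|_{t=0}.$$
This is the derivative along the rotation with $\dot u_a=u_b$ and $\dot u_b=-u_a$. If $\varphi$ is a function on $\mathcal G_k$, then $R_{ab}\varphi\equiv0$ unless $a\le k<b$. Taking the commutator of the generating matrices gives
$$R_{cj}R_{ic}-R_{ic}R_{cj}=R_{ij}\qquad(i<c<j).\tag{3}$$

Give $\mathcal G_k$ the metric $|\dot P|^2=\frac12\|\dot P\|_F^2$. The rotations with $a\le k<b$ trace out geodesics whose velocities form an orthonormal basis of the tangent space. For these pairs, $R_{ab}\operatorname{tr}(BP)=2u_a^TBu_b$. Hence
$$L_k^B\varphi=\sum_{a\le k<b}\Big(R_{ab}^2\varphi+2(u_a^TBu_b)\,R_{ab}\varphi\Big)\tag{4}$$
is the weighted Laplacian of $\pi_k^B$. Under this distribution,
$$\mathbb E[L_k^B\varphi]=0,\qquad \mathbb E[\varphi L_k^B\varphi]=-\mathbb E|\nabla\varphi|^2.\tag{5}$$
The operator is elliptic and self-adjoint, and $\mathcal G_k$ is compact and connected. So for every smooth $f$, the Poisson equation $L_k^B\varphi=f-\mathbb Ef$ has a smooth solution.

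For a linear function $f_D(P)=\operatorname{tr}(DP)$ with $D$ symmetric, we have $R_{ab}^2f_D=2(u_b^TDu_b-u_a^TDu_a)$ when $a\le k<b$. Summing over these pairs gives
$$L_k^Bf_D=2k\operatorname{tr}D-2d\,f_D+g_D,\qquad |\nabla f_D|^2=4\operatorname{tr}\big(DPD(I-P)\big),\tag{6}$$
where $g_D=4\operatorname{tr}(BPD(I-P))$.

**Proof of Theorem 6.** The case $k=d-1$ is trivial, so let $k\le d-2$. By Strassen (1965, Theorem 7), two probability measures on compact metric spaces have a coupling supported on a closed relation if and only if $\mathbb Ef\le\mathbb Eg$ for all continuous $f,g$ with $f(P)\le g(Q)$ on that relation. By uniform approximation, it is enough to check this for smooth $f$ and $g$.

Suppose, then, that $f$ and $g$ are smooth and that $f(P)\le g(Q)$ whenever $P\preceq Q$. Let $\bar f$ and $\bar g$ be their means under $\pi_k^B$ and $\pi_{k+1}^{B'}$. Solve
$$L_k^B\varphi=f-\bar f,\qquad L_{k+1}^{B'}\psi=g-\bar g .$$
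Let $U$ minimize $w=\varphi-\psi$ over $O(d)$. We claim that
$$L_k^B\varphi\ge L_{k+1}^{B'}\psi\quad\text{at }U.\tag{7}$$
The two projections determined by $U$ are nested, so (7) implies $\bar g-\bar f\ge g(Q)-f(P)\ge0$, as required.

To prove (7), put $c=k+1$. Let $i$ range over $1,\dots,k$ and $j$ over $k+2,\dots,d$. We have $R_{ic}\psi\equiv0$ and $R_{cj}\varphi\equiv0$. All first derivatives of $w$ vanish at $U$, so at this point
$$R_{ic}\varphi=0,\qquad R_{cj}\psi=0,\qquad R_{ij}\varphi=R_{ij}\psi=:\Xi_{ij}.$$
Put $C_{ij}=u_i^T(B-B')u_j$. Substituting into (4) gives
$$L_k^B\varphi-L_{k+1}^{B'}\psi=\sum_{i,j}R_{ij}^2w+\sum_iR_{ic}^2w+\sum_jR_{cj}^2w+2\sum_{i,j}C_{ij}\Xi_{ij}.\tag{8}$$
The first sum is nonnegative because $U$ is a minimum.

The last sum can be negative. However, the first derivatives $\Xi_{ij}$ are also mixed second derivatives of $w$. Indeed, by (3),
$$R_{cj}R_{ic}w=R_{cj}R_{ic}\varphi=R_{ij}\varphi+R_{ic}R_{cj}\varphi=\Xi_{ij}.$$
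The Hessian of $w$ at $U$ in the directions $(R_{ic})_i$ and $(R_{cj})_j$ therefore has the form
$$W=\begin{pmatrix}W_1&\Xi\\ \Xi^T&W_2\end{pmatrix}\succeq0,$$
and the last three sums in (8) add up to
$$\operatorname{tr}\left[W\begin{pmatrix}I&C\\C^T&I\end{pmatrix}\right].\tag{9}$$
Since $u_i\perp u_j$, subtracting a multiple of $I$ from $B-B'$ does not change $C$. Hence $\|C\|\le\frac12\operatorname{osc}(B-B')\le1$. Both matrices in (9) are then positive semidefinite, so the trace is nonnegative. This proves (7), and the coupling exists. Taking expectations gives (2).

For sharpness, take $d=2k$, $B=te_1e_1^T$ and $B'=0$, and write $y=e_1^TPe_1$. By (5) and (6),
$$d\,\mathbb Ey=k+2t\,\mathbb E[y(1-y)].$$
Fix $t$ and let $d\to\infty$. Then $y\to\frac12$ in probability under $\mu_k$, and also under $\pi_k^B$, whose density is at most $e^t$. If $t>2$, it follows that $\mathbb Ey>(k+1)/d$ for large $d$. Since $M_{k+1}(0)=\frac{k+1}dI$, inequality (2) fails. ∎

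### 4.2 Privacy guarantee

**Lemma 7.** *Let $B$ and $D$ be symmetric with $\operatorname{osc}(D)\le2$, and let $V_k$ be the variance of $\operatorname{tr}(DP)$ under $\pi_k^B$. Then*
$$V_k\le\sqrt6\quad\text{for }1\le k\le d-1,\qquad\text{and}\qquad\sum_{k=1}^{d-1}\frac{V_k}{1+V_k/4}\le\|D\|_* .$$

**Proof.** Let $P,P'$ be independent samples from $\pi_k^B$, and put $Z=\operatorname{tr}(D(P-P'))$. This variable is symmetric, and $\mathbb EZ^2=2V_k$. Moreover,
$$\log\mathbb E\cosh(sZ)=\Lambda_k(B+sD)+\Lambda_k(B-sD)-2\Lambda_k(B).$$
Differentiating and using (1),
$$\delta_k(s):=\operatorname{tr}\Big(D\big(M_k(B+sD)-M_k(B-sD)\big)\Big)=\frac{\mathbb E[Z\sinh(sZ)]}{\mathbb E\cosh(sZ)}.\tag{10}$$
Comparing power series shows that for all real $z$,
$$z\sinh z\ge2(\cosh z-1)+z^4/12.\tag{11}$$

For the first bound, take $s=1$. By (2), the matrices $N_\pm=M_{k+1}(B)-M_k(B\pm D)$ are positive semidefinite. Each has trace one, so
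$$\delta_k(1)=\operatorname{tr}(DN_-)-\operatorname{tr}(DN_+)\le\operatorname{osc}(D)\le2 .$$
With (10) and (11), this gives $\mathbb EZ^4\le24$. Hence $2V_k=\mathbb EZ^2\le\sqrt{24}$.

For the second bound, take $s=\frac12$ and let $a=\mathbb E\cosh(Z/2)-1\ge V_k/4$. By (10) and (11),
$$\delta_k(\tfrac12)\ge\frac{4a}{1+a}\ge\frac{V_k}{1+V_k/4}.$$
Write $B_\pm=B\pm D/2$ and $T=\sum_{k=1}^{d-1}(M_k(B_+)-M_k(B_-))$. Applying (2) to each term makes the sum telescope:
$$T\preceq\sum_{k=1}^{d-1}\big(M_{k+1}(B_-)-M_k(B_-)\big)=I-M_1(B_-)\preceq I .$$
Exchanging $B_+$ and $B_-$ gives $T\succeq-I$. Therefore $\sum_k\delta_k(\frac12)=\operatorname{tr}(DT)\le\|D\|_*$. ∎

**Proof of Theorems 1 and 2.** Replacing a contribution $S$ by $S'$ changes $B$ to $B+\frac\epsilon2D$, where $D=S'-S$. We have $\operatorname{osc}(D)\le2$ and $\|D\|_*\le2r$. Let $\nu$ and $\nu'$ be the two output laws, and put
$$\Psi(t)=\sum_{k\in K}\Lambda_k\big(B+\tfrac{t\epsilon}2D\big).$$
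By independence,
$$\mathrm D_\alpha(\nu'\|\nu)=\frac{\Psi(\alpha)-\alpha\Psi(1)+(\alpha-1)\Psi(0)}{\alpha-1}.$$
The right side is $\alpha$ times the second divided difference of $\Psi$ at $0,1,\alpha$. It thus equals $\frac\alpha2\Psi''(t)$ for some $t\in[0,\alpha]$. By (1),
$$\mathrm D_\alpha(\nu'\|\nu)=\frac{\alpha\epsilon^2}8\sum_{k\in K}V_k,$$
where the variances are taken at the parameter $B+\frac{t\epsilon}2D$. Lemma 7 applies at this parameter.

For point data, $\operatorname{tr}(DP)\in[-1,1]$, so $V_k\le1$. The lemma gives $\sum_kV_k\le\frac54\cdot2=\frac52$, which proves Theorem 1. In general it gives
$$\sum_{k\in K}V_k\le\min\Big\{\sqrt6\,m,\ \big(1+\tfrac{\sqrt6}4\big)2r\Big\}\le4\min\{m,r\},$$
which proves Theorem 2. ∎

It matters that PPCA ranges over all subspaces. Suppose it were restricted to coordinate subspaces, so that it selected $k$ of the $d$ features. For $B$ a multiple of $I$ and $D=e_1e_1^T-e_2e_2^T$, the variances would be $\frac{2k(d-k)}{d(d-1)}$, with sum $(d+1)/3$. In that problem the linear growth predicted by composition does occur.

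### 4.3 Lower bounds on the privacy loss

**Proof of Theorem 3.** (a) Let one individual contribute $S=\sum_{i\le r}e_ie_i^T$, and let the others contribute $e_je_j^T$ for $j=r+1,\dots,d$. Then $B$ is a multiple of $I$, so $\pi_k^B=\mu_k$. Form a neighbor by replacing $S$ with $S'=\sum_{r<i\le2r}e_ie_i^T$. The matrix $D=S'-S$ has trace zero and $\|D\|_F^2=2r$.

For uniform $U$, the fourth moments of the sphere give $\mathbb E(u_1^TDu_1)^2=\frac{2\|D\|_F^2}{d(d+2)}$. Since $\sum_b\mathbb E(u_1^TDu_b)^2=\|D\|_F^2/d$, it follows that $\mathbb E(u_1^TDu_2)^2=\frac{\|D\|_F^2}{(d-1)(d+2)}$. By (5) and (6), $f_D$ has mean zero and
$$V_k=\frac{\mathbb E|\nabla f_D|^2}{2d}=\frac{4k(d-k)\,\mathbb E(u_1^TDu_2)^2}{2d}=\frac{4r\,k(d-k)}{d(d-1)(d+2)}.$$
Letting $\alpha\downarrow1$ in Definition 1 shows that $\rho(\epsilon)$ is at least the Kullback–Leibler divergence
$$\mathrm{KL}(\nu\|\nu')=\sum_{k\in K}\log\mathbb E_{\mu_k}e^{\epsilon f_D/2}=\frac{\epsilon^2}8\sum_{k\in K}V_k+O(\epsilon^3).$$

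(b) Take $2t$ copies of $e_1$ and $t$ copies of each of $e_2,\dots,e_{d-1}$. Form a neighbor by changing one $e_1$ to $e_d$, and call its parameter $B'$. Let $f(P)=e_1^TPe_1-e_d^TPe_d$. This function has range $[-1,1]$ on each $\mathcal G_k$ with $1\le k\le d-1$. The density of $\pi_k^B$ is proportional to $e^{t\epsilon f/2}$, so $f\to1$ in probability as $t\to\infty$. Hence
$$\max_P\log\frac{d\pi_k^{B'}}{d\pi_k^B}(P)=\frac\epsilon2-\log\mathbb E_{\pi_k^B}e^{-\epsilon f/2}\longrightarrow\epsilon .$$
The densities are continuous and the runs are independent. The essential supremum of the joint log-likelihood ratio therefore tends to $(d-1)\epsilon$. ∎

### 4.4 Utility of the sum

Lemma 7 already controls the fluctuations of $H$. It remains to show that $\mathbb EH$ inherits the eigengap of $B$. In the next lemma, $P_{ij}$ denotes an entry of $P$.

**Lemma 8.** *Let $d\ge100$ and $B=\operatorname{diag}(b_1,\dots,b_d)$ with $d/50\ge b_1\ge\dots\ge b_d\ge0$. Then each $M_k(B)$ is diagonal, with diagonal entries within $0.01$ of $k/d$. The diagonal entries $h_j$ of $\sum_{k=1}^{d-1}M_k(B)$ satisfy $h_1-h_j\ge(b_1-b_j)/6$.*

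**Proof.** Fix $k$ and $j\ne1$. Write $s=k/d$, $m_i=\mathbb EP_{ii}$ and $\sigma_k^2=\mathbb EP_{1j}^2$. The distribution is invariant under sign changes of coordinates, so $M_k(B)$ is diagonal.

Rotation in the plane of $e_1$ and $e_j$ preserves $\mu_k$. Along this rotation, $P_{1j}$ has derivative $P_{jj}-P_{11}$ and $\operatorname{tr}(BP)$ has derivative $2(b_1-b_j)P_{1j}$. Integration by parts gives
$$m_1-m_j=2(b_1-b_j)\sigma_k^2.\tag{12}$$
We need a lower bound on $\sigma_k^2$.

The Ricci curvature of $\mathcal G_k$ is $d-2$. Along a unit-speed geodesic, $\ddot P$ is the difference of two positive semidefinite matrices of trace $2$, so the Hessian of $\operatorname{tr}(BP)$ is at most $2b_1$. The Bakry–Émery criterion states that a density proportional to $e^F$ with $\mathrm{Ric}-\nabla^2F\ge1/\kappa$ satisfies $\operatorname{Var}\varphi\le\kappa\,\mathbb E|\nabla\varphi|^2$ (Bakry et al., 2014, Section 4.8). Here it applies with
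$$\kappa=\frac1{d-2-2b_1}\le\frac1{0.94\,d}.$$

The function $g_D$ in (6) is unchanged if $B$ is replaced by $B-\frac{b_1}2I$, whose norm is at most $b_1/2$. For $D=e_ie_i^T$ this gives $|g_D|\le2b_1\sqrt{P_{ii}(1-P_{ii})}\le b_1$. We also have $|\nabla P_{ii}|\le1$. Using (5) and (6),
$$|m_i-s|\le\frac{b_1}{2d}\le0.01,\qquad\operatorname{Var}P_{ii}\le\kappa .$$

Now take $D=e_1e_j^T+e_je_1^T$, so that $f_D=2P_{1j}$ and
$$|\nabla f_D|^2=4\big(P_{11}+P_{jj}-2P_{11}P_{jj}-2P_{1j}^2\big)\le4 .$$
Thus $\sigma_k^2\le\kappa$. The function $x+y-2xy$ is $1$-Lipschitz in each variable on $[0,1]^2$, and $|\operatorname{Cov}(P_{11},P_{jj})|\le\kappa$. Hence
$$\mathbb E|\nabla f_D|^2\ge4\big(2s(1-s)-0.02-4\kappa\big).$$
Differentiating $g_D$ in a unit direction produces two terms, each of size at most $4\cdot\frac{b_1}2\|\dot P\|_F\|D\|_F=4b_1$. So $\operatorname{Var}g_D\le64\kappa b_1^2$, and $|\operatorname{Cov}(f_D,g_D)|\le16\kappa b_1$. By (5) and (6),
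$$8d\,\sigma_k^2=\mathbb E|\nabla f_D|^2+\operatorname{Cov}(f_D,g_D).$$
Combining these estimates,
$$2\sigma_k^2\ge\frac{2s(1-s)-0.02-4\kappa(1+b_1)}d\ge\frac{2s(1-s)-0.15}d .$$
The sum of the right side over $k$ is at least $\frac{d^2-1}{3d^2}-0.15\ge\frac16$. Summing (12) completes the proof. ∎

**Proof of Theorem 5.** Work in an eigenbasis of $A$. Since $b_1=n\epsilon\lambda_1/2\le d/50$, Lemma 8 applies. It gives $\mathbb E[v_1^TP_1v_1]\le1/d+0.01\le0.02$. It also shows that $\mathbb EH$ has top eigenvector $v_1$ and eigengap at least $n\epsilon\Delta/12$.

Fix a unit vector $x$ and apply Lemma 7 with $D=2xx^T$, for which $V_k\le1$. This gives $\sum_k\operatorname{Var}(x^TP_kx)\le\frac58$ at every symmetric parameter. Integrating (1) twice,
$$\log\mathbb E\exp\big(t\,x^T(H-\mathbb EH)x\big)\le\frac{5t^2}{16}\qquad(t\in\mathbb R).$$
Hence $|x^T(H-\mathbb EH)x|>2\sqrt d$ with probability at most $2e^{-16d/5}$.

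The unit sphere has a $\frac14$-net of size at most $9^d$, and every symmetric $E$ satisfies $\|E\|\le2\max|x^TEx|$ over such a net (Vershynin, 2018, Chapter 4). By a union bound, $\|H-\mathbb EH\|\le4\sqrt d$ with probability at least $1-2e^{-d}$.

Finally, when a symmetric matrix with top eigengap $\gamma$ is perturbed by $E$, its top eigenvector moves through an angle whose sine is at most $2\|E\|/\gamma$ (Yu et al., 2015, Corollary 1). Substituting the bounds on $\|E\|$ and $\gamma$ gives the result. ∎

## 5 Analysis of NESTED

The analysis rests on an exact identity. Projecting a Bingham subspace onto an independent, larger one with the same parameter does not change its distribution.

**Lemma 9.** *Let $k<l$, and let $P\sim\pi_k^B$ and $Q\sim\pi_l^B$ be independent. Then $QP$ has rank $k$ almost surely, and the projection $\tilde P$ onto its range has distribution $\pi_k^B$.*

**Proof.** The rank is $k$ outside a null set of $\mu_k\otimes\mu_l$, and we discard this set. Choose an orthonormal basis $p_1,\dots,p_k$ of the range of $P$ consisting of eigenvectors of $PQP$, with eigenvalues $c_a^2$ where $c_a>0$. The vectors $\tilde p_a=Qp_a/c_a$ form an orthonormal basis of the range of $\tilde P$, and $\langle p_a,\tilde p_b\rangle=0$ for $a\ne b$. The spaces $\operatorname{span}(p_a,\tilde p_a)$ are therefore mutually orthogonal. Let $G$ be the orthogonal map that exchanges $p_a$ with $\tilde p_a$ for each $a$ and fixes the orthogonal complement of these spaces.

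The range of the projection $R=Q-\tilde P$ is orthogonal to every $\tilde p_a$. It is also orthogonal to every $p_a$, because $\langle z,p_a\rangle=c_a\langle z,\tilde p_a\rangle$ for $z$ in the range of $Q$. So $G$ fixes it. Putting $\tilde Q=P+R$, we obtain
$$(\tilde P,\tilde Q)=(GPG^T,GQG^T),\qquad\tilde P+\tilde Q=P+Q.\tag{13}$$

Consider the map $\tau(P,Q)=(\tilde P,\tilde Q)$. It commutes with simultaneous conjugation by $O(d)$. By (13), it also sends each pair $z$ into its own orbit. For bounded measurable $f$ and Haar-distributed $O\in O(d)$, it follows that
$$\mathbb E_Of(\tau(O\cdot z))=\mathbb E_Of(O\cdot\tau(z))=\mathbb E_Of(O\cdot z).$$
Integrating over $z$ shows that $\tau$ preserves $\mu_k\otimes\mu_l$.

The density of $\pi_k^B\otimes\pi_l^B$ is proportional to $\exp\operatorname{tr}(B(P+Q))$, which $\tau$ preserves by (13). Hence $(\tilde P,\tilde Q)$ has the same distribution as $(P,Q)$. ∎

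**Proof of Theorem 4.** Fix $k$. Start from the range of $P_k$ and apply $P_{k+1},\dots,P_{d-1}$ in turn. Each of these projections is independent of the subspace to which it is applied. By Lemma 9 and induction, $F_k$ has dimension $k$ almost surely and has distribution $\pi_k^B$.

The range of $P_{d-1}\cdots P_{k+1}P_k$ lies in the range of $P_{d-1}\cdots P_{k+1}$, so $F_k\subset F_{k+1}$. The spaces $F_k\cap F_{k-1}^\perp$ are thus mutually orthogonal lines, and the first $k$ of them span $F_k$. ∎

## 6 Conclusion

Under concentrated privacy, the rank in PPCA does not have to be chosen in advance. Publishing every rank costs a constant multiple of the standard bound for publishing one, and the outputs can be assembled into a single basis with the exact PPCA distribution at each rank. Any later choice of $k$ from this basis is post-processing.

Two questions remain. The best dimension-free constant in Theorem 1 lies between $1/12$ and $5/16$, and we have not determined it. Also, Theorem 3(b) concerns independent runs only. We do not know whether some other coupling of the $d-1$ PPCA distributions satisfies pure $O(\epsilon)$-differential privacy.
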